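# Optimal Error for Online Private Release of Adaptively Chosen Counting Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private algorithms that answer counting queries one at a time. For $m$ queries with query matrix $Q$ and a dataset of size $n$, the offline factorization mechanism has error $O(\gamma_2(Q)\sqrt{\log m}/n)$. Nikolov, Tang, and Ullman matched this online, for non-adaptive queries, up to a factor of about $\log^3N$, where $N$ is the universe size. Nikolov and Tang extended their result to adaptive queries, with slightly worse logarithmic factors.

We reduce the overhead to $O(\sqrt{\log N})$ for adaptive queries. We also prove a matching lower bound for all private algorithms, even against non-adaptive queries, when $N^{\Omega(1)}\le m\le 2^{\sqrt N}$. In this range, and for fixed privacy parameters, the optimal error bound in terms of $\gamma_2$ is therefore $\Theta(\gamma_2(Q)\sqrt{\log N\log m}/n)$. The optimal algorithm comes from the minimax theorem and is not efficient. A second algorithm is efficient and loses an additional factor of $\sqrt{\log m}$.

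## 1 Introduction

An analyst who explores a sensitive dataset usually chooses each question after reading the previous answers. A private algorithm serving this analyst faces two difficulties. It cannot tailor its noise to questions it has not seen, and the analyst may steer later questions toward the errors in earlier answers. We ask how much accuracy each of these difficulties costs.

### 1.1 Private Query Release

A dataset $x$ consists of $n$ elements of a universe $[N]$, and $h\in\mathbb Z^N$ is its histogram. A counting query is a vector $q\in\{0,1\}^N$, with answer $q(x)=\langle q,h\rangle/n$. The queries $q_1,\dots,q_m$ form the rows of a matrix $Q$, and the first $t$ of them form $Q_t$.

**Definition 1.1** ([DMNS06]). An algorithm $M$ is $(\varepsilon,\delta)$-differentially private if $\Pr[M(x)\in S]\le e^\varepsilon\Pr[M(x')\in S]+\delta$ for all events $S$ and all datasets $x,x'$ that differ in one element.

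When $Q$ is known in advance, the factorization mechanism has maximum error $O(\gamma_2(Q)\sqrt{\log m\log(1/\delta)}/(\varepsilon n))$. On large datasets, error $\Omega(\gamma_2(Q)/(\varepsilon n))$ is necessary [ENU20].

Nikolov, Tang, and Ullman [NTU26, Theorem 1.2] brought this mechanism online. For non-adaptive queries and any $c>0$, their algorithm has error

$$O\left(\frac{\gamma_2(Q)\,\log(\gamma_2(Q))^{1/2+c}\,\log^3N\,\sqrt{\log(m/\beta)\log(1/\delta)}}{\varepsilon n}\right)\tag{1}$$

with probability $1-\beta$. They asked whether adaptive queries can be handled too. Nikolov and Tang [NT26] showed that they can. Their algorithm uses the online factorization of [NTU26] as a black box and has slightly worse logarithmic factors. Building on [BSU17], they also proved that error $\Omega(\gamma_2(Q)\sqrt{\log N}/(n\log\log N))$ is sometimes necessary online.

### 1.2 Main Results

In our upper bounds, $N\ge2$, $\varepsilon>0$, $0\le\delta\le\min\{1/2,e^{-\varepsilon}\}$, $0<\beta\le1/2$, and

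$$\Lambda=\min\{\ln(1/\delta),\ \ln(N/\beta)\}.$$

The algorithms are told neither $m$ nor $\gamma_2(Q)$.

**Theorem 1.2.** There is an $(\varepsilon,\delta)$-differentially private interactive algorithm such that, for every dataset and every adaptive analyst asking counting queries, with probability at least $1-\beta$ all its answers $a_t$ satisfy

$$|a_t-q_t(x)|=O\left(\frac{\gamma_2(Q_t)\sqrt{\log(N/\beta)\log(t/\beta)}\;\Lambda}{\varepsilon n}\right).$$

To compare this with (1), take $\beta\ge N^{-O(1)}$. For constant $\delta$, the factor $\log^3N$ becomes $\sqrt{\log N}$. For arbitrary $\delta$ it becomes at most $\log N$, because $\Lambda^2\le\ln(1/\delta)\ln(N/\beta)$. In both cases the factor involving $\log\gamma_2(Q)$ disappears.

Unlike the algorithm of [NTU26], this algorithm is not efficient. The next one is.

**Theorem 1.3.** Theorem 1.2 also holds with the bound

$$|a_t-q_t(x)|=O\left(\frac{\gamma_2(Q_t)\sqrt{\Lambda\log(N/\beta)}\;\log(t/\beta)}{\varepsilon n}\right),$$

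for an algorithm that answers $t$ queries with $\mathrm{poly}(t,N,n,\log(1/\beta))$ operations in the real-number model of Section 2.1.

Our lower bound applies to all private algorithms, including those given a bound on $\gamma_2(Q)$ in advance.

**Theorem 1.4.** Let $N$ be large enough, $(\log_2N)^2\le m\le2^{\sqrt N}$, $\varepsilon\le1$, $\delta\le\varepsilon/100$, and $n\ge N\log_2N/\varepsilon$. There are a number $\Gamma\ge1$ and a family of sequences of at most $m$ counting queries, each with $\gamma_2(Q)\le\Gamma$, for which the following holds. Suppose an $(\varepsilon,\delta)$-differentially private interactive algorithm has maximum error at most $\alpha$ with probability $2/3$, on every dataset and every sequence in the family. Then

$$\alpha=\Omega\left(\frac{\Gamma\sqrt{\log N\,\log m\,\min\{\log N,\log(\varepsilon/\delta)\}}}{\varepsilon n\,\log(2+\log N/\log m)}\right).$$

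For $m\ge N^{\Omega(1)}$ the logarithm in the denominator is a constant. Theorems 1.2 and 1.4 then match for any fixed $\varepsilon\le1$, $0<\delta\le\varepsilon/100$, and $\beta\le1/3$. In this regime adaptivity changes the optimal bound by only a constant factor.

We do not settle the joint dependence on $m$ and $\delta$. As $\delta\to0$, Theorem 1.2 exceeds the lower bound by a factor of $\sqrt\Lambda$, and Theorem 1.3 exceeds it by a factor of $\sqrt{\log m}$.

### 1.3 Techniques

By the minimax theorem, it suffices to be accurate against a known distribution over datasets and analysts, provided privacy still holds in the worst case. The algorithm can then compute the posterior distribution of the data given everything public, including the analyst's choice of queries. If this posterior is subgaussian in every direction, its mean is accurate however the current query was chosen.

A new query can spoil this property, because the query itself carries information about the data. We restore it with one call to the exponential mechanism [MT07], whose base measure solves a rate–distortion problem. The optimality conditions we use are classical [Ber71, Lin83]. The privacy charge to a universe element is then essentially the squared movement of a posterior mean. We show that these charges total $O(\log N)$, regardless of the number of calls.

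The geometry in which the posterior is subgaussian comes from a weighted version of the primal–dual algorithm of [NTU26]. We replace their matrix square root with a matrix geometric mean, and their reduction to average factorization with multiplicative weights.

Our privacy accounting follows the ideas of individual charging and target charging [FZ21, KMS21, CL23]. For very small $\delta$ we adapt the sparse Laplace smoothing of Zou [Zou26].

The efficient algorithm replaces the posterior with a quadratic potential. Potentials of this kind drive the iterative constructions of [GRU12] and their layered version in [NT26]. The lower bound combines the tree of [BSU17, NT26] with a tournament that keeps $\gamma_2$ small. Its analysis uses a random dataset as in [BDKT12] and group privacy as in [SU16].

## 2 Preliminaries

### 2.1 Notational Conventions

Vectors are columns, $e_i$ is a standard basis vector, and $\|u\|_X^2=u^TXu$. The symbol $\preceq$ denotes the positive semidefinite order, and $\lesssim$ hides an absolute constant.

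In Theorem 1.3, an operation is one of the following: real arithmetic with elementary functions, sampling from a standard distribution, an eigendecomposition, a monotone one-dimensional search, or an evaluation of $\gamma_2$, which is a semidefinite program. We do not analyze bit precision.

### 2.2 Matrix Factorization Norms and Matrix Means

The norm $\gamma_2(Q)$ is the least $\gamma$ such that $Q=LR$, where the rows of $L$ have Euclidean norm at most $\gamma$ and the columns of $R$ have norm at most $1$. It does not decrease when rows are added. For nonzero counting queries, $1\le\gamma_2(Q_t)\le\sqrt{\min\{t,N\}}$.

For $W,Y\succ0$, define

$$X(W,Y)=W^{-1/2}(W^{1/2}YW^{1/2})^{1/2}W^{-1/2},\qquad F(W,Y)=\operatorname{tr}(WX(W,Y)).$$

The matrix $X=X(W,Y)$ is the geometric mean of $W^{-1}$ and $Y$. It is the unique positive definite solution of $XWX=Y$.

The square root is operator monotone [Bha97, Proposition V.1.8], so $X$ is increasing in $Y$. Since $X(W,Y)^{-1}=X(Y,W)$, it is decreasing in $W$. In particular, $W'\preceq2W$ implies $X(W',Y)\succeq X/\sqrt2$.

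Expanding $\operatorname{tr}(W(Z-X)Z^{-1}(Z-X))\ge0$ gives, for every $Z\succ0$,

$$2F\le\operatorname{tr}(WZ)+\operatorname{tr}(YZ^{-1}),\tag{2}$$

with equality at $Z=X$. So if $(W',Y')$ is another pair, with values $X'$ and $F'$, then

$$2(F'-F)\ge\operatorname{tr}((W'-W)X')+\operatorname{tr}((Y'-Y)X'^{-1}).\tag{3}$$

### 2.3 Private Interactive Data Analysis

An adaptive analyst chooses $q_t$ as a function of $a_1,\dots,a_{t-1}$. An interactive algorithm is private if, for every analyst, the transcript satisfies Definition 1.1. By averaging, it suffices to consider deterministic analysts, for both privacy and accuracy.

In the upper bounds we assume that queries are nonzero and distinct. A zero query can be answered with $0$, and a repeated query with its earlier answer.

## 3 Covering the Queries Online

We first maintain a matrix $X$ that has bounded diagonal and dominates the current query, suitably scaled.

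Let $\Gamma_t$ be the least power of two with $\Gamma_t\ge\gamma_2(Q_t)$. Set $v_t=q_t/(20\Gamma_t)$ and $\eta=1/400$. A *phase* is a maximal run of queries with the same $\Gamma_t$. If query $t$ is in the $\phi$-th phase, then $4^\phi\le16\min\{t,N\}$.

The state consists of weights $w_i$, initially all $1$, and a matrix $Y$. We write $W=\operatorname{diag}(w)$, $\Phi=\operatorname{tr}W$, $X=X(W,Y)$, and $F=F(W,Y)$. The weights are never reset.

> **Cover$(v)$.** If a new phase has just begun, make a Start move. Then make Bump and Grow moves until neither applies.
>
> - **Start.** Set $Y=\eta^2W$, so that $X=\eta I$. Let $A=\eta I$.
> - **Bump.** If some $X_{ii}>1$, double $w_i$. Let $A=0$.
> - **Grow.** If all $X_{ii}\le1$ and $v^TX^{-1}v>1$, increase $\tau$ from $0$ until $X'=X(W,Y+\tau vv^T)$ satisfies $v^TX'^{-1}v=1/2$ or $\max_i(X'-X)_{ii}=1$. Let $A=X'-X$, and add $\tau vv^T$ to $Y$.
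>
> Every move ends by multiplying each $w_i$ by $1+A_{ii}$.

We always have $A\succeq0$, $A_{ii}\le1$, and $X_{ii}\le2$. When the routine returns, $X_{ii}\le1$ for all $i$ and $v^TX^{-1}v\le1$.

**Lemma 3.1.** Allow the weights to be increased arbitrarily between calls. At any point in a phase, let $G$ be the sum of $\operatorname{tr}(WA)$ over its moves so far, with $W$ taken before each move. Then $G\le F\le8\eta\Phi$, and these moves have increased $\Phi$ by at most $24\eta\Phi$ in total. Every call terminates.

*Proof.* Let $\Phi_0$ be the value of $\Phi$ when the phase begins. By (3), increasing weights never decreases $F$. Apart from their final reweighting, the moves act on $F$ as follows.

- Start sets $F=\eta\Phi_0=\operatorname{tr}(WA)$.
- Grow increases $F$ by $\operatorname{tr}(WA)$, which is at least $\tau/4$ by (3).
- Bump increases $F$ by at least $w_i/(2\sqrt2)$, by (3) and because the new $X_{ii}$ is at least $1/\sqrt2$.

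Start and Grow increase $\Phi$ by $\operatorname{tr}(WA)$, and Bump increases it by $w_i$. Hence $G\le F$, the moves increase $\Phi$ by at most $3F$, and $F\ge\eta\Phi_0+\frac14\sum\tau$.

Take an optimal factorization $Q_t=LR$, and let $Z=\eta(R^TR+I)$. Then $Z_{ii}\le2\eta$, $Z\succeq\eta I$, and $Z\succeq vv^T$ for every vector $v$ covered so far in the phase. Applying (2) to $4Z$ gives

$$2F\le8\eta\Phi+\tfrac14\Big(\eta\Phi_0+\sum\tau\Big)\le8\eta\Phi+F.$$

This proves the inequalities.

Since $24\eta<1$, the value $\Phi$ stays bounded during a call, so weights double only finitely often. A Grow move that doubles no weight leaves $v^TX^{-1}v\le1/\sqrt2$. It is therefore followed by a Bump or by termination. ∎

**Corollary 3.2.** Suppose only Cover changes the weights. Let $A_j$ be the matrix $A$ of move $j$, and let $X_j$ be the value of $X$ after that move, with $X_0=0$. Put $A'_j=X_{j-1}+A_j-X_j$. Then $A'_j\succeq0$, and for every $i$,

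$$(A_j+A'_j)_{ii}\le3,\qquad\sum_j(A_j+A'_j)_{ii}\lesssim\log N.$$

*Proof.* Increasing weights decreases $X$, so $A'_j\succeq0$. For each type of move, $(X_{j-1}+A_j)_{ii}\le2$, which gives the first bound.

By Lemma 3.1, $\Phi$ at most doubles in a phase, so $\Phi\le4N^{3/2}$. Thus $\sum_j(A_j)_{ii}\le\log_2w_i\lesssim\log N$. By telescoping, $\sum_jA'_j\preceq\sum_jA_j$. ∎

## 4 Technical Tools for Differential Privacy

Both algorithms access a scaled histogram $z\in\mathbb R^N$ through two primitives.

- **Gauss$(A)$**, for $A\succeq0$, returns $Az+\mathcal N(0,A)$. It charges $A_{ii}$ to element $i$.
- **Select** takes finitely many options $a$, each with a weight $\rho_a>0$ and a vector $\theta_a$. It returns $a$ with probability proportional to $\rho_ae^{\langle\theta_a,z\rangle}$. It charges $\theta_{a,i}^2$ to element $i$, *for the returned option only*.

A *procedure* makes a bounded number of calls for each query. Its calls and answers are determined by the queries and the earlier outcomes. It is *$(k,B)$-budgeted* if, in every execution, each element is charged at most $k$ in total and every option offered has $\|\theta_a\|_\infty\le B$.

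**Lemma 4.1.** Let $k,B\ge1$ and $\Lambda'=\min\{k,\ln(1/\delta)\}$. Set $\sigma=C(\sqrt{k\Lambda'}+B\Lambda')/\varepsilon$ for a large enough absolute constant $C$. For every $(k,B)$-budgeted procedure, there is an $(\varepsilon,\delta)$-differentially private algorithm that runs the procedure on $z=h/\sigma$, except with probability at most $Ne^{-k}$ over coins tossed in advance.

*Proof.* Fix an analyst. For $\zeta\in\mathbb R_+^N$, consider a damped execution, in which Select samples with weights $\rho_a\exp(-\sum_i\zeta_i\theta_{a,i}^2)$. Let $f(z,\zeta)$ be the density of the sequence of outcomes, relative to its law at $(0,0)$.

Fix $i$ and an outcome sequence, and let $g=\partial_{z_i}\ln f(z,\zeta)$. We claim that

$$f(z+se_i,\zeta+de_i)\ge f(z,\zeta)\,e^{sg-dk}\qquad\text{if }|s|\le\tfrac1{2B}\text{ and }d\ge s^2.\tag{4}$$

The density has one factor per call. Write $g'$ for a call's contribution to $g$. A Gauss call with outcome $o$ has the factor $\exp(\langle o,z\rangle-z^TAz/2)$. The shift multiplies it by $\exp(sg'-s^2A_{ii}/2)$.

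For a Select call with probabilities $p_b$ and outcome $a$, put $\bar\theta=\sum_bp_b\theta_{b,i}$, so that $g'=\theta_{a,i}-\bar\theta$. Since $e^{u-u^2}\le1+u$ for $|u|\le1/2$, the shift multiplies its factor by

$$\frac{e^{s\theta_{a,i}-d\theta_{a,i}^2}}{\sum_bp_be^{s\theta_{b,i}-d\theta_{b,i}^2}}\ \ge\ \frac{e^{s\theta_{a,i}-d\theta_{a,i}^2}}{1+s\bar\theta}\ \ge\ e^{sg'-d\theta_{a,i}^2}.$$

Multiplying over the calls proves (4). Neighboring datasets give inputs at $\ell_1$ distance at most $2/\sigma$. We now distinguish two cases.

*Case 1: $\ln(1/\delta)\le k$.* Run the procedure unchanged. Integrating (4) over outcomes, with $d=s^2$, gives $\mathbb Ee^{sg}\le e^{s^2k}$ for every $z$ and $|s|\le1/(2B)$.

Let $P(z)$ be the probability of an event $S$. Then $\partial_i\ln P=\mathbb E[g\mid S]$, where the moment bound justifies differentiating under the integral. Take $s=\min\{\sqrt{\Lambda'/k},1/(2B)\}$. Wherever $P\ge\delta^2$, Jensen's inequality gives

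$$|\partial_i\ln P|\le sk+\frac{\ln(1/P)}s\le3\sqrt{k\Lambda'}+4B\Lambda'.$$

So $\ln\max\{P,\delta^2\}$ changes by at most $\varepsilon$ between neighbors. This suffices because $e^\varepsilon\delta^2\le\delta$.

*Case 2: $\ln(1/\delta)>k$.* We follow the smoothing argument of [Zou26], with (4) in place of its curvature bound. Independently for each $i$, with probability $p=e^{-k}$, set $\zeta_i=1$ and add noise of density $\frac B2e^{-B|s|}$ to $z_i$. Otherwise leave $z_i$ unchanged and set $\zeta_i=0$. Then run the damped execution.

Condition on these choices for all coordinates but $i$. The density becomes $\bar f=(1-p)f_0+pf_1$, where, with $\zeta_i=0$,

$$f_0=f(z,\zeta),\qquad f_1=\int\tfrac B2e^{-B|s|}f(z+se_i,\zeta+e_i)\,ds.$$

Convolution with this density gives $|\partial_if_1|\le Bf_1$. The values $s$ that have the sign of $g$ and satisfy $\frac1{4B}\le|s|\le\frac1{2B}$ have probability at least $e^{-3}$. So (4) yields

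$$pf_1\ge f_0\exp\Big(\frac{|g|}{4B}-2k-3\Big)\ge f_0\Big(\frac{|g|}{4B}-2k-3\Big).$$

Thus $|\partial_if_0|=|g|f_0\le4B(2k+3)f_0+4Bpf_1$, and consequently $|\partial_i\bar f|\le4B(2k+3)\bar f$.

Shifting $z_i$ by $s$ therefore changes $\bar f$ by a factor of at most $e^{4B(2k+3)|s|}$. This remains true after averaging over the other coordinates. Since $\Lambda'=k$, the algorithm is $(\varepsilon,0)$-differentially private. ∎

## 5 Optimal Query Release for Adaptive Analysts

In this section we prove Theorem 1.2. We need two lemmas. The first makes a posterior subgaussian, and the second bounds the total cost of doing so repeatedly.

### 5.1 Making the Posterior Subgaussian

**Lemma 5.1.** Let $\mu$ be a finitely supported distribution on $\mathbb R^N$, let $X\succ0$, and put $\kappa(z,y)=\exp(-\|z-y\|_X^2/2)$. There is a finitely supported distribution $\rho$ with the following property. If $z\sim\mu$, and $y$ is then drawn with probability proportional to $\rho(y)\kappa(z,y)$, we have

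$$\mathbb E\big[e^{\langle u,z-y\rangle}\mid y\big]\le e^{u^TX^{-1}u/2}\qquad\text{for all }u\in\mathbb R^N.$$

*Proof.* View each $\kappa(\cdot,y)$ as a vector indexed by the support of $\mu$. Together with $0$, these vectors form a compact set. Let $p$ maximize $\mathbb E_\mu\ln p(z)$ over its convex hull. Then $p$ is a finite convex combination with no weight on $0$, since otherwise we could scale it up. Write $p=\sum_y\rho(y)\kappa(\cdot,y)$.

First-order optimality gives

$$D(y):=\mathbb E_\mu[\kappa(z,y)/p(z)]\le1\qquad\text{for all }y\in\mathbb R^N.$$

Since $\sum_y\rho(y)D(y)=1$, equality holds on the support of $\rho$. The posterior of $z$ given $y$ is therefore $\mu(z)\kappa(z,y)/p(z)$. Finally,

$$\kappa(z,y+X^{-1}u)=\kappa(z,y)\,e^{\langle u,z-y\rangle-u^TX^{-1}u/2},$$

so the claim is exactly the inequality $D(y+X^{-1}u)\le1$. ∎

The atoms of $\rho$ can be taken in the convex hull of the support of $\mu$, and Carathéodory's theorem bounds their number. Hence $\rho$ can be chosen as a measurable function of $\mu$.

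### 5.2 Bounding the Movement of the Posterior Mean

**Lemma 5.2.** Let $(\mathcal F_j)_{j=0}^J$ be a filtration. Let $s_j,\vartheta_j,\nu_j,c_j$ be real random variables, with $s_0=0$, such that for $j\ge1$:

1. $\vartheta_j$ is $\mathcal F_j$-measurable, and $c_j\in[0,3]$ is $\mathcal F_{j-1}$-measurable;
2. given $\mathcal F_{j-1}$ and $s_{j-1}$, the variable $\nu_j$ has law $\mathcal N(0,c_j)$;
3. $\mathbb E[e^{\lambda s_j}\mid\mathcal F_j]\le e^{\lambda^2}$ for all real $\lambda$;
4. $s_j+\vartheta_j=s_{j-1}+\nu_j$.

Then $\mathbb E\exp\big(\frac1{400}\sum_j\vartheta_j^2-2\sum_jc_j\big)\le1$.

*Proof.* Let $\varphi(u)=e^{u^2/100}$. Then $\varphi(u)=\mathbb Ee^{gu}$ for an independent $g\sim\mathcal N(0,1/50)$. Given $\mathcal F_j$, condition 3 shows that $s_j$ has mean $0$ and variance at most $2$, and that

$$\mathbb E[\varphi(s_j)\mid\mathcal F_j]\le\mathbb Ee^{g^2}\le e^{1/25}.$$

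Let $b_j$ be the minimizer of $b\mapsto\mathbb E[\varphi(s_j-b)\mid\mathcal F_j]$. By Jensen's inequality $\varphi(b_j)\le e^{1/25}$, so $|b_j|\le2$. Define

$$P_j=\mathbb E[s_j^2+\varphi(s_j-b_j)\mid\mathcal F_j],\qquad H_j=(s_j+\vartheta_j)^2+\varphi(s_j+\vartheta_j-b_{j-1}).$$

Then $1\le P_j\le4$ and $P_0=1$. We estimate $H_j$ in two ways.

First condition on $\mathcal F_j$. The minimality of $b_j$ and Jensen's inequality give, respectively,

$$\mathbb E[H_j\mid\mathcal F_j]\ge P_j+\vartheta_j^2,\qquad\mathbb E[H_j\mid\mathcal F_j]\ge\varphi(\vartheta_j-b_{j-1}).$$

If $|\vartheta_j|\le20$, the first bound is at least $P_j(1+\vartheta_j^2/4)\ge P_je^{\vartheta_j^2/400}$. If $|\vartheta_j|>20$, the second is at least $e^{0.0081\vartheta_j^2}\ge4e^{\vartheta_j^2/400}$. In both cases,

$$\mathbb E[H_j\mid\mathcal F_j]\ge P_je^{\vartheta_j^2/400}.\tag{5}$$

Next condition on $\mathcal F_{j-1}$ and substitute condition 4 into $H_j$. Adding $\nu_j$ to $s_{j-1}$ increases the expected quadratic term by $c_j$. It increases the expected $\varphi$ term by

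$$\mathbb E_g\Big[(e^{g^2c_j/2}-1)\,\mathbb E[e^{g(s_{j-1}-b_{j-1})}\mid\mathcal F_{j-1},g]\Big]\le\frac{c_j}2\,\mathbb E\big[g^2e^{5g^2/2+2|g|}\big]\le c_j.$$

The last step uses $2|g|\le1+g^2$ and $\mathbb E[g^2e^{7g^2/2}]=\frac1{50}(1-\frac7{50})^{-3/2}<0.03$. Therefore

$$\mathbb E[H_j\mid\mathcal F_{j-1}]\le P_{j-1}+2c_j\le P_{j-1}e^{2c_j}.\tag{6}$$

By (5) and (6), $P_j\exp\sum_{l\le j}(\vartheta_l^2/400-2c_l)$ is a supermartingale starting at $1$. The lemma follows because $P_J\ge1$. ∎

### 5.3 Proof of Theorem 1.2

Let $k=C_1\ln(N/\beta)$ for a large absolute constant $C_1$, and let $B=\sqrt k$. Take $\sigma$ from Lemma 4.1, so that $\sigma\lesssim\sqrt k\,\Lambda/\varepsilon$. Say that an interaction *fails* if, for some $t$,

$$|a_t-q_t(x)|>\frac{40\,\Gamma_t\,\sigma}{n}\sqrt{2\ln(16t^2/\beta)}.$$

It suffices to find a private algorithm that fails with probability at most $\beta$ on every dataset and analyst.

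**Reduction to a known prior.** Restrict answers to $\{0,1/n,\dots,1\}$. Queries are distinct, so there are fewer than $2^N$ of them, and we may assume that the analyst eventually asks all of them. There are then finitely many deterministic analysts and finitely many deterministic answering rules.

An algorithm assigns to each dataset a distribution over answering rules. Transcript probabilities are linear in these distributions. So the $(\varepsilon,\delta)$-private algorithms form a polytope, and the failure probability on a given dataset and analyst is linear on it.

By von Neumann's minimax theorem, it is enough to prove the following. For every distribution $\pi$ over pairs of a dataset and an analyst, some private algorithm fails with probability at most $\beta$ under $\pi$. Fix $\pi$, and let $z=h/\sigma$.

**An ideal procedure.** On receiving $q_t$, run Cover$(v_t)$. If $t>1$, insert before its moves one idle move, which leaves $X$ unchanged and has $A=A'=0$. Number all moves consecutively, use the notation of Corollary 3.2, and set $y_0=0$.

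> **For each move $j$ of the current query:**
>
> 1. Obtain $o_j$ from Gauss$(A_j)$ and $o'_j$ from Gauss$(A'_j)$.
> 2. Let $\mu_j$ be the posterior of $z$ under $\pi$, given all queries and outcomes so far.
> 3. Draw $y_j$ as in Lemma 5.1, applied to $\mu_j$ and $X_j$.
>
> After the last move, output the allowed answer nearest to $\sigma\langle q_t,y_j\rangle/n$.

If the queries are inconsistent with every analyst in the support of $\pi$, the procedure halts. A halted procedure answers $0$ from then on.

Step 3 is a Select call. Option $y$ has weight $\rho(y)e^{-y^TX_jy/2}$ and vector

$$\theta_j(y)=X_jy-X_{j-1}y_{j-1}-o_j+o'_j.$$

The last three terms are common to all options and do not affect the sampling probabilities.

**Accuracy.** Let $\mathcal F_j$ be generated by the queries and outcomes through move $j$, excluding any later query. Lemma 5.1 gives

$$\mathbb E[e^{\langle u,z-y_j\rangle}\mid\mathcal F_j]\le e^{u^TX_j^{-1}u/2}\qquad\text{for all }u.\tag{7}$$

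At the last move of query $t$, the vector $v_t$ is $\mathcal F_j$-measurable and $v_t^TX_j^{-1}v_t\le1$. Thus $|\langle v_t,z-y_j\rangle|$ exceeds $\sqrt{2\ln(16t^2/\beta)}$ with probability at most $\beta/(8t^2)$. The true answer is an allowed answer, so rounding at most doubles the error. The ideal procedure therefore fails with probability at most $\beta/4$.

**Charges.** By Corollary 3.2, the Gauss charges to each element are always $O(\log N)$, and hence at most $k/2$. For the Select charges, fix $i$ and put

$$s_j=(X_j(z-y_j))_i,\qquad\vartheta_j=\theta_j(y_j)_i,\qquad c_j=(A_j+A'_j)_{ii},$$

$$\nu_j=((X_j-X_{j-1})z-o_j+o'_j)_i.$$

We check the conditions of Lemma 5.2.

1. The first move of every query is either idle or the initial Start, and neither depends on that query. All other moves are determined by queries already in $\mathcal F_{j-1}$. So $c_j$ is $\mathcal F_{j-1}$-measurable. The variable $\vartheta_j$ is a function of queries and outcomes.
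2. Up to sign, $\nu_j$ is a sum of two fresh Gaussian noise coordinates, with total variance $c_j$.
3. Apply (7) with $u=\lambda X_je_i$, and use $(X_j)_{ii}\le2$.
4. This identity follows from the definitions.

The number of moves is bounded, and we pad to a fixed length with $s_j=s_{j-1}$ and $\vartheta_j=\nu_j=c_j=0$. Lemma 5.2 and Markov's inequality show that

$$\sum_j\vartheta_j^2\le O(\log N)+400\ln(4N/\beta)\le k/2$$

except with probability $\beta/(4N)$. So with probability at least $1-\beta/4$, no element has Select charges above $k/2$.

**Enforcing the budget.** Modify the procedure as follows. It computes its calls from the history by the same rules as the ideal procedure. Before each Select call, it deletes every option that would bring some element's Select charges above $k/2$. If no option remains, it halts.

The modified procedure is $(k,\sqrt k)$-budgeted for every input and analyst, including those outside the support of $\pi$. Each of its draws has the ideal law conditioned on the retained options. The two procedures can therefore be coupled to agree until the ideal one first exceeds the budget. Under $\pi$, this happens with probability at most $\beta/4$.

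Lemma 4.1 now gives a private algorithm whose failure probability under $\pi$ is at most $\beta/4+\beta/4+Ne^{-k}\le\beta$. ∎

## 6 An Efficient Algorithm

In this section we prove Theorem 1.3. The procedure keeps a public estimate $\hat z$, and we write $\xi=z-\hat z$ for its error.

### 6.1 The Procedure

At each Start or Grow move, obtain $o$ from Gauss$(A)$ and set

$$\hat z\leftarrow(X+A)^{-1}(X\hat z+o).$$

Here $X$ is the matrix before the move, taken to be $0$ for Start.

To answer query $t$, let $v=v_t$ and $K=\lceil\log_2(t^2/\eta)\rceil$. Repeat the following *round* until it produces an answer.

> 1. Run Cover$(v)$.
> 2. For $0\le j\le K$, set $\lambda_j=2^{j-K}\Phi$. Let $\Pi_j$ project onto the eigenspaces of $M=W^{1/2}XW^{1/2}$ with eigenvalue at most $\lambda_j$. Put $r_j=W^{-1/2}\Pi_jW^{1/2}v$.
> 3. Use Gauss$(r_0r_0^T)$ to obtain $b=\langle r_0,\xi\rangle+\mathcal N(0,1)$. If $r_0=0$, set $b=0$.
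> 4. Write $u_{j,\omega}=\omega(\langle r_j,\xi\rangle-b)-6j$ for $\omega=\pm1$. Select either $\bot$, with relative probability $1$ and vector $0$, or a pair $(j,\omega)$ with $1\le j\le K$, with relative probability $e^{u_{j,\omega}}$ and vector $\omega r_j$.
> 5. On $\bot$, answer $20\Gamma_t\sigma(\langle v,\hat z\rangle+b)/n$. On $(j,\omega)$, add $\frac12\omega\lambda_jY^{-1}(r_j-r_{j-1})$ to $\hat z$.
> 6. Multiply each $w_i$ by $1+2^{-K}+r_{0,i}^2+\theta_i^2$, where $\theta$ is the selected vector.

The procedure halts if $\Phi>4^{\phi+1}N/\beta$ after any move or round of phase $\phi$.

Since $\operatorname{tr}M=F\le\Phi$, we have $r_K=v$. We also have $X^{-1}=W^{1/2}M^{-1}W^{1/2}$ and $Y^{-1}=W^{1/2}M^{-2}W^{1/2}$. Expanding $v^TX^{-1}v\le1$ in the eigenbasis of $M$ gives

$$r_j^TX^{-1}r_j\le1,\qquad\|r_j\|_W^2\le\lambda_j,\qquad\|r_j-r_{j-1}\|_{Y^{-1}}^2\le2/\lambda_j.\tag{8}$$

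The first inequality implies $r_{j,i}^2\le X_{ii}\le1$.

Every round multiplies $\Phi$ by at least $1+2^{-K}$. By the halting rule, query $t$ takes at most $R_t=O(t^2\log(t/\beta))$ rounds. The same rule keeps all weights below $256N^2/\beta$. So weights double $O(N\log(N/\beta))$ times in all, and the termination argument in Lemma 3.1 bounds the number of moves by a polynomial.

### 6.2 Analysis

**Lemma 6.1.** Fix the dataset, the analyst, and the history before a phase. Let $\Phi_0$ be the total weight at its beginning, and let $\Phi$ be the total weight when it ends or the procedure halts. Then $\mathbb E\Phi\le2\Phi_0$.

*Proof.* Consider the potential $\Psi=\xi^TY\xi=\|X\xi\|_W^2$, taken to be $0$ just before Start. The first expression shows that changing the weights does not change $\Psi$. Before its reweighting, a Start or Grow move adds fresh $\mathcal N(0,A)$ noise to $X\xi$. It therefore increases $\Psi$ by $\operatorname{tr}(WA)$ in expectation.

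Now consider a round. Let $\ell=\lambda_j$ if the outcome is $(j,\omega)$, and let $\ell=0$ if it is $\bot$. By (8), outcome $(j,\omega)$ changes $\Psi$ by at most

$$-\omega\lambda_j\langle r_j-r_{j-1},\xi\rangle+\lambda_j/2=\lambda_j(u_{j-1,\omega}-u_{j,\omega}-11/2).$$

Given $b$, this outcome has probability $p_\bot e^{u_{j,\omega}}$, where $p_\bot$ is the probability of $\bot$. The inequality $u\le e^u/2$ gives

$$\sum_{j\ge1,\omega}p_\bot e^{u_{j,\omega}}\lambda_j(u_{j-1,\omega}-u_{j,\omega})\le\sum_{j\ge1,\omega}p_\bot e^{u_{j-1,\omega}}\lambda_{j-1}\le\mathbb E[\ell\mid b]+\lambda_0\sum_\omega e^{u_{0,\omega}}.$$

Each $u_{0,\omega}$ is either standard Gaussian or zero, so $\mathbb Ee^{u_{0,\omega}}\le2$. The expected change of $\Psi$ in steps 2–6 is thus at most $4\lambda_0-\frac92\mathbb E\ell$.

Let $S$ and $S_0$ be the sums of $\ell$ and $\lambda_0$ over the rounds of the phase. A round with outcome other than $\bot$ has $\lambda_0\le\ell/2$. Query $t$ has at most one other round, in which $\lambda_0\le\eta\Phi/t^2$. Hence $S_0\le S/2+2\eta\Phi$.

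The number of moves and rounds is bounded, so we may sum the expected changes. With Lemma 3.1, this gives

$$0\le\mathbb E\Psi\le\mathbb E\big[G+4S_0-\tfrac92S\big]\le\mathbb E\big[16\eta\Phi-\tfrac52S\big].$$

Thus $2\,\mathbb ES\le13\eta\,\mathbb E\Phi$. By (8), step 6 increases the total weight by at most $2\lambda_0+\ell$. Therefore

$$\Phi\le\Phi_0+24\eta\Phi+2S_0+S\le\Phi_0+28\eta\Phi+2S.$$

Taking expectations yields $(1-41\eta)\,\mathbb E\Phi\le\Phi_0$, which proves the lemma. ∎

*Proof of Theorem 1.3.* Since $\ln(1+u)\ge u/3$ on $[0,3]$, the total charge to element $i$ is at most $3\ln w_i$. The procedure is therefore $(k,1)$-budgeted for $k=3\ln(256N^2/\beta)$. Lemma 4.1 makes it private with $\sigma\lesssim\sqrt{k\Lambda}/\varepsilon$, and alters it with probability at most $\beta/4$.

By Lemma 6.1, the expected total weight after $\phi$ phases is at most $2^\phi N$, where we freeze the weights if the run has stopped. By Markov's inequality, the procedure halts with probability at most $\sum_{\phi\ge1}2^{-\phi}\beta/4=\beta/4$.

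If a round returns $\bot$, its answer has error $20\Gamma_t\sigma\Delta/n$, where $\Delta=|\langle v,\xi\rangle-b|$. Since $r_K=v$, we have $p_\bot\le e^{6K-\Delta}$. A union bound over queries and rounds shows that, except with probability $\beta/4$, every such answer has

$$\Delta\le6K+\ln(8t^2R_t/\beta)\lesssim\log(t/\beta).$$

This proves the error bound. The operation count was established in Section 6.1. ∎

## 7 Lower Bounds

We now prove Theorem 1.4. The queries follow a shrinking set of paths in a forest. An offline algorithm knows which paths survive, while an online algorithm must keep measuring all the candidates. Set

$$s=\Big\lfloor\frac{\log_2m}8\Big\rfloor,\qquad E=\min\Big\{s,\Big\lfloor\frac{\log_2N}5\Big\rfloor\Big\},\qquad p=\Big\lfloor\frac{\log_2N}{5E}\Big\rfloor,\qquad d=pE.$$

Then $d=\Theta(\log N)$ and $p\lesssim1+\log N/\log m$.

Take $s2^E$ complete binary trees of depth $d$, ordered from left to right. They have fewer than $N$ leaves in total. Identify the leaves with universe elements, and reserve one further element as a dummy. We identify each node with the set of leaves below it.

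All roots are *live*. Stage $t=1,\dots,d$ has two parts.

1. Divide the live nodes of depth $t-1$ into blocks of $s$ consecutive nodes. For each block, ask all $4^s$ unions of its $2s$ children.
2. If $p\nmid t$, each live node of depth $t-1$ makes one uniformly random child live. If $p\mid t$, these nodes are paired consecutively, and each pair makes one of its four children live, uniformly at random.

The queries do not depend on the answers, and there are at most $d\,2^E4^s\le m$ of them. Our family consists of all sequences that this process can produce.

**Lemma 7.1.** Every sequence in the family has $\gamma_2(Q)\le\Gamma$, where $\Gamma=O(\sqrt s\log(2p))$.

*Proof.* A live node has at most one live child, so the live nodes form disjoint paths. The *atoms* of a live internal node are its non-live children, and a live leaf is its own atom. The atoms partition the leaves. Cut each path into segments according to $\lfloor\text{depth}/p\rfloor$, and list the at most $2p$ atoms of each segment in the order of their nodes.

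A child appearing in a query is either an atom or a live node. A live node is the union of one interval of atoms from each segment that its path meets from that node on.

When $p\mid t$, any $a$ consecutive live nodes have at most $a/2+1$ live children, and these are consecutive. After $r$ such stages, a block has at most $s2^{-r}+2$ live descendants at the current depth. So a query is a disjoint union of at most

$$2s+\sum_{r=0}^E(s2^{-r}+2)=O(s)$$

intervals of atoms.

Let the rows of $R$ be the indicators of the dyadic intervals in all segments. Each leaf lies in $O(\log2p)$ of them, and each query is a disjoint union of $O(s\log2p)$ of them. This gives the required factorization. ∎

*Proof of Theorem 1.4.* Put

$$\Lambda_0=\min\{d/400,\ \tfrac14\ln(\varepsilon/\delta)\}\ge1,\qquad g=\lfloor\Lambda_0/\varepsilon\rfloor,\qquad a=\alpha n.$$

Draw a random query sequence. Independently give each leaf a uniform count in $\{0,\dots,100g-1\}$, and put the remaining records on the dummy. Call this histogram $h$. Choose a uniformly random live leaf $u$, and obtain $h'$ by moving $g$ records from the dummy to $u$. The assumption on $n$ ensures that both are valid datasets.

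Let $u_t$ be the ancestor of $u$ at depth $t$. Let $\omega_t=1$ if $u_t$ is a right child, and $\omega_t=-1$ otherwise. In each stage, all children of live nodes are equally likely to become live, and the number that do is fixed. Backward induction on $t$ therefore shows that, given the live nodes of depth less than $t$, the node $u_{t-1}$ is uniform among those of depth $t-1$, and $\omega_t$ is an independent uniform sign.

**The test statistic.** For each block, use a fixed rule to choose counts $\hat h(c)$ for its children that agree with all its unnormalized answers to within $a$. Use zeros if no such counts exist. If the answers are accurate for $h$, every subset sum of $\hat h-h$ over these children is at most $2a$ in absolute value. In that case,

$$\sum_c|\hat h(c)-h(c)|\le4a.\tag{9}$$

Let $c^+$ and $c^-$ be the right and left children of $u_{t-1}$, and set $D_t=(\hat h-h)(c^+)-(\hat h-h)(c^-)$. Let $[\,\cdot\,]$ denote clipping to $[-H,H]$, where $H=g+400a/s$. Define

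$$T=\sum_{t=1}^d\omega_t[D_t],\qquad T'=\sum_{t=1}^d\omega_t[D_t+g\omega_t].$$

**Running on $h$.** Condition on $h$, the algorithm's coins, the live nodes of depth less than $t$, and $u_{t-1}$. This determines $D_t$ and all earlier terms of $T$, while $\omega_t$ remains uniform. By Azuma's inequality, each of the events $T\ge gd/4$ and $T\le-gd/4$ has probability at most

$$\psi=\exp(-g^2d/(32H^2)).$$

Every term of $T'$ is at least the corresponding term of $T$. It is larger by exactly $g$ whenever $|D_t|\le400a/s$.

By (9) and the uniformity of $u_{t-1}$, the probability that stage $t$ is accurate and $|D_t|>400a/s$ is at most $1/100$. By Markov's inequality, with probability at least $2/3-1/50$ all answers are accurate and at most half the stages have $|D_t|>400a/s$. On that event $T'\ge T+gd/2$. Thus

$$\Pr[T'\ge gd/4]\ge2/3-1/50-\psi.$$

**Running on $h'$.** Now run the algorithm on $h'$, but still compute $T$ using $h$. The result equals $T'$ computed using $h'$. Given the queries and $u$, the laws of $h$ and $h'$ have total variation distance $1/100$. So in this experiment $\Pr[T\ge gd/4]\ge0.6-\psi$.

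On the other hand, apply group privacy for each fixed $h$, $u$, and query sequence, and then average. This bounds the same probability by

$$e^{g\varepsilon}(\psi+g\delta)\le e^{\Lambda_0}\psi+\Lambda_0e^{-3\Lambda_0}\le e^{\Lambda_0}\psi+0.1.$$

Hence $\psi\ge1/(2+2e^{\Lambda_0})\ge e^{-3\Lambda_0}$. By the definition of $\psi$, this means $H\ge g\sqrt{d/(96\Lambda_0)}\ge2g$. It follows that $400a/s\ge H/2$, and so

$$\alpha n\ \gtrsim\ \frac{s\sqrt{d\Lambda_0}}{\varepsilon}\ \gtrsim\ \frac{\Gamma\sqrt{s\,d\,\Lambda_0}}{\varepsilon\log(2p)}.$$

Substituting the values of $s$, $d$, $p$, and $\Lambda_0$ completes the proof. ∎
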